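# Feature Recovery via Sparse Autoencoders: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Sheen, Xiong, Wang and Yang proved that a wide sparse autoencoder (SAE) with a suitable negative bias recovers every feature of a Gaussian dictionary in a constant number of gradient steps. Their proof follows the distribution of the training trajectory, using iterated Gaussian conditioning and exponential Efron–Stein inequalities. We give a short, self-contained proof in which all probability estimates are made before training starts. The rest is a deterministic induction, driven by a norm bound for submatrices of the data. The argument covers the full parameter range of the theorem, including its general per-feature version. It also removes some hypotheses and lowers the failure probability to $n^{-\omega(1)}$.

> **TL;DR**
> 1. Among the initial directions that overlap well with a feature, a constant fraction have a clean first gradient. A second moment shows this.
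> 2. Such a neuron stays near the plane spanned by the feature and its initial weight. Few samples can activate it there.
> 3. Every small set of samples has small operator norm. Hence the interference from other features changes much less than the signal grows.

## 1 Introduction

SAEs are used to split the internal representations of language models into interpretable features. Chen et al. [1] model these representations as sparse nonnegative mixtures of $n$ Gaussian vectors in $\mathbb R^d$. Their main theorem says that a fixed-bias training rule, *Modified Bias Adaptation* (Modified BA), finds all $n$ vectors from a random start.

The difficulty is that the data are reused. After one step the weights depend on the dictionary, and the pre-activations are no longer Gaussian. Appendices D–I of [1] show that they remain approximately Gaussian and control the resulting errors. This raises a question:

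> Does feature recovery require knowing the distribution of the iterates at all?

It does not. First, we compare every later gradient with the initial gradient, using a bound that holds for all relevant weights at once. Second, we use the width of the network to choose among many candidate neurons, so the most delicate estimate is needed only with constant probability.

| Task | Proof in [1] | This proof |
|---|---|---|
| Dependence of iterates on the dictionary | Gaussian conditioning at each step, with error propagation | One submatrix norm bound |
| Samples that share features | Efron–Stein and covering arguments for several sums | One second moment and one coloring |
| Interference at the chosen neuron | Shown to concentrate | Markov's inequality and selection |

The only results we import are the three textbook Gaussian estimates in Appendix E.

### 1.1 Related Works

**The original analysis.** The closest work is [1], and we know of no other proof of its theorem. We keep several of its ideas:

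- selecting a neuron by its initial overlap with the feature;
- separating the samples that contain the feature from the others;
- comparing the aligned component of the weight with its distance from a plane;
- lowering the activation threshold slightly to absorb perturbations.

Our Lemma C.1 is a version of its expectation calculation for pairs of samples. No lemma of [1] is assumed.

**Dictionary learning and iterative methods.** Rangamani et al. [2] and Nguyen, Wong and Hegde [3] study autoencoder gradients near the true dictionary. Here the initial correlation is only about $d^{-1/2}$. Data reuse at small correlation also arises in tensor power iteration [4, 5], and [5] treats it by Gaussian conditioning.

**Tools.** Our submatrix bound comes from the usual union bound for restricted isometries [6]. We twice write a dependent quantity as an average of independent sums and apply Jensen's inequality. This device is due to Hoeffding [7], and its coloring form is developed by Janson [8].

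**Notation.** Throughout, $n$ is sufficiently large, and $\mathrm{polylog}(n)$ is a fixed power of $\log n$. Norms are Euclidean or operator norms, and $\bar v=v/\|v\|$. We write $w\propto z$ if $w$ is a positive multiple of $z$. The matrix $X_A$ consists of the rows of $X$ indexed by $A$, and $V_{-i}$ is $V$ without row $i$. The standard Gaussian upper tail is $\Phi$.

The symbol $\tilde O(x)$ denotes a scalar or vector of norm at most $x\,\mathrm{polylog}(n)$, and $\tilde\Omega(x)$ denotes a scalar that is at least $x/\mathrm{polylog}(n)$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. As in the proof in [1], $x\gtrsim y$ means $x\ge y+K'\log\log n/\log n$ for a sufficiently large constant $K'$.

## 2 Preliminaries

Each assumption below is made in [1] or follows from one made there.

**Data model.** Let $X=HV\in\mathbb R^{N\times d}$ have rows $x_\ell$. The features $v_1,\dots,v_n$ are the rows of $V$ and are independent $\mathcal N(0,I_d)$ vectors, with $n\le\mathrm{poly}(d)$. The matrix $H\in\mathbb R_+^{N\times n}$ is deterministic and has unit rows. Put
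$$\mathcal D_j=\{\ell:H_{\ell j}\ne0\},\qquad D=\max_j|\mathcal D_j|.$$
Then $N\le nD$, and $D=\rho_1N$ in the notation of [1]. For constants $s\in\mathbb N$ and $c>0$, assume:

- **(H1)** Each row of $H$ has at most $s$ nonzero entries.
- **(H2)** Each $\mathcal D_j$ is nonempty, and the mean of $H_{\ell j}$ over $\ell\in\mathcal D_j$ is at least $2c$.
- **(H3)** $\rho_2:=\max_{i\ne j}|\mathcal D_i\cap\mathcal D_j|/|\mathcal D_i|\le n^{-1/2}$.

**Activation.** The function $\phi$ is nondecreasing and continuously differentiable, with $\phi'\ge C_0$ on $[0,\infty)$ for a constant $C_0>0$. Both $\phi'(x)$ and $\phi(x)+x\phi'(x)$ are $\tilde O(1)$-Lipschitz. For some $0\le\kappa_0=O((\log n)^{-1/2})$,
$$|\phi(x)|,\ |\phi'(x)|,\ |x\phi'(x)|\le n^{-2}\qquad\text{when }x<-\kappa_0 .$$

**Modified BA.** Fix a bias $b<0$ and let $\varphi(x)=\phi(x+b)+x\phi'(x+b)$. The $M$ initial weights are uniform on the unit sphere, independent of each other and of $V$. Each neuron evolves separately by
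$$w_m^{(t+1)}=\frac{w_m^{(t)}+\eta\,g(w_m^{(t)})}{\|w_m^{(t)}+\eta\,g(w_m^{(t)})\|},\qquad g(w)=\sum_{\ell=1}^N\varphi(\langle x_\ell,w\rangle)\,x_\ell .$$
The gradient is summed over samples, as in [1, Section 6.1 and Appendix D.2].

**Coefficient statistics.** Let $Q_i(h)$ be the fraction of $\ell\in\mathcal D_i$ with $H_{\ell i}\ge h$. Since entries of $H$ are at most $1$, (H2) gives $Q_i(c)\ge c$. The *cut-off* $h_i$ is the largest $h\le1$ with $Q_i(h)\ge1/\mathrm{polylog}(n)$.

Set $\tau=|b|-\kappa_0$ and $\Psi(x)=\Phi\big(\tau\sqrt{(1-x)/(1+x)}\big)$. The *concentration coefficient* $h_\star\in[0,1]$ satisfies
$$\sum_{j=1}^n\frac1{|\mathcal D_j|^2}\sum_{\ell,\ell'\in\mathcal D_j}\Psi(H_{\ell j}H_{\ell'j})\le n\,\Psi(h_\star^2).\tag{1}$$
In [1], $h_\star$ is the least number satisfying (1) and some further inequalities. We use only (1).

## 3 Main Theorem on Training Dynamics

**Theorem 3.1** (Chen et al. [1, Section 6.2]). *Fix $\varsigma,\varepsilon\in(0,1)$. In the setting of Section 2, suppose that $\log\eta\gtrsim b^2/2-\log N$ and that the following hold.*

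$$\textbf{Network Width:}\quad\frac{\log M}{\log n}\gtrsim\max_i\Big\{\frac{b^2}{2(1-\varepsilon)^2h_i^2\log n}+1\Big\}.$$

$$\textbf{Bias Range:}\quad1\gtrsim\frac{b^2}{2\log n}\gtrsim\max\Big\{\frac{1+h_\star^2}2,\ 2(1+\varepsilon)^2h_\star^2,\ 1-(1-\varsigma)\frac{\log d}{\log n}\Big\}.$$

$$\textbf{Feature Balance:}\quad|\mathcal D_i|\ge\frac D{\mathrm{polylog}(n)},\qquad h_i^2\gg\frac{\log\log n}{\log n}\qquad\text{for all }i.$$

*Let $T=\lfloor1/\varsigma\rfloor$. With probability at least $1-n^{-4\varepsilon}$, there are distinct neurons $m_1,\dots,m_n$ such that $\langle w_{m_i}^{(T)},\bar v_i\rangle\ge1-o(1)$ for all $i$.*

**Improvements.** Our proof gives failure probability $n^{-\omega(1)}$ and allows any fixed integer $T>1/(2\varsigma)$. It does not use the term $2(1+\varepsilon)^2h_\star^2$, the "$+1$" in the width, or the stated lower bound on $h_i$.

The probability is over $V$ and the initialization. By Markov's inequality, the conclusion also holds w.o.p. over $V$ alone, for all initializations outside a set of probability $n^{-\omega(1)}$.

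## 4 Proof Overview

We describe the scales of $g/D$, omitting logarithms. Let $k=1+ne^{-b^2/2}$. A random neuron is active on at most about $kD$ samples, and the bias range gives $k=O(d^{1-\varsigma})$.

### 4.1 Good Initialization

Fix a feature $v$. We look for an initial weight $w_0$ that activates many samples containing $v$, while its other active samples are spread thinly over the remaining features. We call such a weight a *seed*. Its gradient has a part of size at most $k$ along $w_0$, a signal of size $\sqrt d$ along $\bar v$, and an error smaller than the signal.

### 4.2 A Uniform Bound near a Plane

Consider any unit vector $w=\alpha(\bar v+aw_0+r)$ with $a\ge0$ and $\|r\|\le\gamma$, where $\gamma$ is a negative power of $\log n$. The samples containing $v$ produce a signal of size $\alpha d$.

The other samples that are active at $w$ or $w_0$ lie in a set $A$ of size $\gamma^2dD$. This set depends on $w$ and $V$. The dependence is harmless, because *every* set of at most $dD$ samples satisfies $\|X_A\|^2=\tilde O(dD)$. It follows that the contribution of these samples changes by only $\gamma\alpha d$ between $w_0$ and $w$.

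### 4.3 Recursion and Convergence

The first step gives $a\le k/\sqrt d$. Each later step replaces $a$ by at most $(1+a)k/d$ and enlarges $r$ by at most a polylogarithmic factor. After $T>1/(2\varsigma)$ steps, both $a$ and $r$ are $o(1)$.

## 5 Conclusion and Future Work

Feature recovery by Modified BA follows from one good initial gradient and a deterministic stability estimate. Gaussianity is used only to establish the events in Appendices B and C, so the induction applies to any dictionary for which those conclusions hold. Like [1], we assume a smooth activation and decoupled neurons. Exact ReLU and interacting neurons are not treated here.

## References

[1] S. Chen, H. Sheen, X. Xiong, T. Wang and Z. Yang. Taming polysemanticity in LLMs: Provable feature recovery via sparse autoencoders. arXiv:2506.14002, 2025. A conference version appeared at ICLR 2026. Our comparisons and section numbers refer to the arXiv text.

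[2] A. Rangamani et al. Sparse coding and autoencoders. arXiv:1708.03735, 2017.

[3] T. V. Nguyen, R. K. W. Wong and C. Hegde. Autoencoders learn generative linear models. arXiv:1806.00572, 2018.

[4] A. Anandkumar, R. Ge and M. Janzamin. Analyzing tensor power method dynamics in overcomplete regime. arXiv:1411.1488, 2014.

[5] Y. Wu and K. Zhou. Lower bounds for the convergence of tensor power iteration on random overcomplete models. arXiv:2211.03827, 2022.

[6] E. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inform. Theory* 51, 2005.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[8] S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms* 24, 2004.

[9] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[10] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

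---

## Appendix A. A General Version of the Theorem

We prove a statement about individual features. Assume $\log n\le b^2\le3\log n$, so that $\tau^2=b^2+O(1)$. Put
$$k=1+ne^{-b^2/2},\qquad\mu=(\eta D)^{-1}.$$

**Theorem A.1.** *Fix an integer $T\ge1$, and let $\delta=(\log n)^{-K}$ for a sufficiently large constant $K$. Call feature $i$ admissible if $|\mathcal D_i|\ge D/\mathrm{polylog}(n)$ and there is $h\in[c,1]$ such that, with $Q=Q_i(h)$,*
$$M\ge(\log n)^2e^{b^2/(2h^2)},\tag{C1}$$
$$ne^{-b^2/(1+h_\star^2)}+k\rho_2\le(\delta Q)^2,\tag{C2}$$
$$k+\mu\le\delta Q\,d^{1-1/(2T)}.\tag{C3}$$
*Then w.o.p. the admissible features have distinct neurons $m_i$ with $\|w_{m_i}^{(T)}-\bar v_i\|\le1/\log n$.*

**Proof of Theorem 3.1.** Let $T>1/(2\varsigma)$ be a fixed integer, for example $\lfloor1/\varsigma\rfloor$. The bias range gives $\log n\le b^2\le3\log n$. For feature $i$, take $h=\max(h_i,c)$, so that $Q=\tilde\Omega(1)$.

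- The width condition gives (C1), since the factor $(1-\varepsilon)^{-2}$ leaves a power of $n$ to spare.
- The first lower bound on the bias reads $b^2\ge(1+h_\star^2)\log n+2K'\log\log n$. With (H3), it bounds the left side of (C2) by $2(\log n)^{-K'}+n^{-1/2}$. So (C2) holds for large $K'$.
- The learning rate, $N\le nD$ and the third lower bound on the bias give $\mu\le ne^{-b^2/2}\le d^{1-\varsigma}$. So (C3) holds because $\varsigma>1/(2T)$.

Every feature is therefore admissible, and Theorem A.1 applies. ∎

**The per-feature theorem of [1].** Appendix F.1 of [1] allows $q=Q_i(h')$ to be polynomially small, where $h'=|b|/\big((1-\varepsilon)\sqrt{2\log(M/n)}\big)$. It keeps the conditions on $\eta$ and $|\mathcal D_i|$. Its other hypotheses include the following, each with a large power of $\log n$ to spare:
$$\rho_2\le qn^{-1/2},\qquad ne^{-b^2/(1+h_\star^2)}\le q^2,\qquad1\le ne^{-b^2/2}\le qd^{1-\varsigma}.$$
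Take $h=\max(h',c)$. Then $Q\ge cq$, $e^{b^2/(2h^2)}\le M/n$ and $\mu\le k\le2ne^{-b^2/2}\le2q\sqrt n$. Thus (C1)–(C3) hold with $T=\lceil1/(2\varsigma)\rceil$, and that theorem follows too, with its step count rounded up to an integer.

**Conventions for the proof of Theorem A.1.** Fix one $h$ for each admissible feature. The right side of (C1) is polynomial in $n$, so by ignoring surplus neurons we may assume $M\le\mathrm{poly}(n)$. Exponents hidden in $\tilde O$ and $\tilde\Omega$ never depend on $K$. Any fixed negative power of $n$ or $d$ is eventually smaller than any fixed power of $\delta$. Finally, (C2) and $b^2\le3\log n$ give $\delta Q\ge1/n$.

**Removing the tail of the activation.** Let $\iota=(2+|b|)n^{-2}$ and $\psi=\max(\varphi-\iota,0)$. With $z=x+b$ we have $\varphi(x)=\phi(z)+z\phi'(z)+|b|\phi'(z)$. Hence $\varphi$ is $\tilde O(1)$-Lipschitz, and $|\varphi|\le\iota$ on $(-\infty,\tau]$. For $x\ge\tau$, monotonicity of $\phi$ gives $\varphi(x)\ge x\phi'(x+b)-\iota\ge-\iota$. Therefore $|\varphi-\psi|\le\iota$ everywhere, $\psi$ is nonnegative and $\tilde O(1)$-Lipschitz, and
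$$\psi(x)=0\ \text{ for }x\le\tau,\qquad\psi(x)\ge C_0x/2\ \text{ for }x\ge|b|.\tag{2}$$
We will work with
$$G(w)=\frac1D\sum_{\ell=1}^N\psi(\langle x_\ell,w\rangle)\,x_\ell .$$

## Appendix B. Concentration Results

Given a feature $i$ and an initial weight $w_0=w_m^{(0)}$, let $P$ be the orthogonal projection onto the plane spanned by $v_i$ and $w_0$. Define
$$S=\{\ell\notin\mathcal D_i:\|Px_\ell\|>\tau-1/\tau\},\qquad u_j=\frac1D\sum_\ell H_{\ell j}\,\psi(\langle x_\ell,w_0\rangle).$$
Note that $G(w_0)=\sum_ju_jv_j$.

**Lemma B.1.** *W.o.p., the following hold for all pairs $(i,m)$.*

*(a) $\big|\|v_i\|-\sqrt d\big|\le\log n$, and $\|Pv_j\|\le\log n$ for all $j\ne i$.*

*(b) $\|X_A\|^2=O(dD\log n)$ for every $A\subseteq[N]$ with $|A|\le dD$.*

*(c) $|S|=\tilde O(kD)$.*

*(d) The component of $\sum_{j\ne i}u_jv_j$ orthogonal to $w_0$ has norm at most $2\sqrt d\,\big(\sum_{j\ne i}u_j^2\big)^{1/2}$.*

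**Proof.** There are polynomially many pairs, so it suffices to treat one.

(a) For $j\ne i$, the vector $v_j$ is independent of $P$. Apply Lemma E.1(ii) in dimensions $d$ and $2$.

(b) There are at most $n^{sd}$ nonempty sets $J\subseteq[n]$ with $|J|\le sd$. Lemma E.1(iii) with $t^2=4sd\log n$ shows that w.o.p. all of them satisfy $\|V_J\|^2=O(d\log n)$. For any $z$, Cauchy–Schwarz in each row of $H$ gives
$$\frac{\|X_Az\|^2}D\le\sum_j\frac{|A\cap\mathcal D_j|}D\,\langle v_j,z\rangle^2\le\max_{|J|\le sd}\|V_Jz\|^2 .$$
The last step holds because the weights lie in $[0,1]$ and sum to at most $s|A|/D\le sd$.

(c) Condition on $v_i$ and $w_0$. For $\ell\notin\mathcal D_i$ we have $\|Px_\ell\|^2\sim\chi_2^2$, so $\ell\in S$ with probability $p=e^{-(\tau-1/\tau)^2/2}=O(e^{-b^2/2})$.

Each sample shares a feature with fewer than $sD$ others. Greedy coloring therefore splits the samples outside $\mathcal D_i$ into $sD$ classes, within each of which the rows of $H$ have disjoint supports. A class $\mathcal C$ consists of at most $n$ independent samples. By Jensen's inequality,
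$$\mathbb E\,e^{|S|/(sD)}\le\frac1{sD}\sum_{\mathcal C}\mathbb E\,e^{|S\cap\mathcal C|}\le(1+2p)^n\le e^{2np}.$$
By Markov's inequality, $|S|\le sD(2np+\log^2n)$ w.o.p.

(d) Condition on $w_0$ and $Vw_0$, which determine all $u_j$. The components of the $v_j$ orthogonal to $w_0$ remain independent standard Gaussian vectors in $w_0^\perp$. The vector in question is thus $\big(\sum_{j\ne i}u_j^2\big)^{1/2}$ times such a Gaussian vector, and Lemma E.1(ii) applies. ∎

Part (a) and (H1) imply
$$\|x_\ell\|=O(\sqrt d),\qquad Px_\ell=H_{\ell i}v_i+\tilde O(1),\qquad\langle v_j,v_{j'}\rangle=\tilde O(\sqrt d)\ \text{ for }j\ne j'.\tag{3}$$

## Appendix C. Good Initialization

Fix an admissible feature $i$. For $y=(y_j)_{j\ne i}$, put
$$Z_\ell(y)=\sum_{j\ne i}H_{\ell j}y_j,\qquad W(y)=\frac1{D^2}\sum_{j\ne i}\big|\{\ell\in\mathcal D_j\setminus\mathcal D_i:Z_\ell(y)>\tau\}\big|^2 .$$
Let $\overline W$ be the mean of $W(y)$ for a standard Gaussian $y$.

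**Lemma C.1** (Second moment). $\overline W=\tilde O(\delta^2Q^2)$.

**Proof.** Expanding the squares gives
$$\overline W=\frac1{D^2}\sum_{j\ne i}\ \sum_{\ell,\ell'\in\mathcal D_j\setminus\mathcal D_i}\mathbb P(Z_\ell>\tau,\ Z_{\ell'}>\tau),$$
where each $Z_\ell$ is standard Gaussian. If $j$ is the only feature common to $\ell$ and $\ell'$, their correlation is $x=H_{\ell j}H_{\ell'j}$. The probability is then at most
$$\mathbb P(Z_\ell+Z_{\ell'}>2\tau)\le e^{-\tau^2/(1+x)}=e^{-\tau^2/2}\,e^{-\frac{\tau^2}2\cdot\frac{1-x}{1+x}}=\tilde O\big(e^{-\tau^2/2}\Psi(x)\big),$$
by Lemma E.1(i). By (1), these terms contribute $\tilde O\big(ne^{-\tau^2/2}\Psi(h_\star^2)\big)=\tilde O\big(ne^{-b^2/(1+h_\star^2)}\big)$.

Given $j$ and $\ell$, at most $s\rho_2D$ indices $\ell'\in\mathcal D_j$ share a second feature with $\ell$. These terms contribute at most $ns\rho_2e^{-\tau^2/2}=O(k\rho_2)$. Now apply (C2). ∎

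Let $\mathcal Y$ be the set of $y$ satisfying both of the following:

- $W(y)\le4\overline W$;
- $Z_\ell(y)\ge0$ for at least half of the samples with $H_{\ell i}\ge h$.

For a standard Gaussian $y$, the first condition has probability at least $3/4$ by Markov's inequality. The second has probability at least $1/2$, since it always holds for $y$ or for $-y$. So $\mathcal Y$ has Gaussian measure at least $1/4$.

Call a unit vector $w$ a *candidate* for $i$ if $|b|/h\le\langle v_i,w\rangle\le\log n$. Call it a *seed* for $i$ if, in addition, $V_{-i}w\in\mathcal Y$.

**Lemma C.2** (Seeds exist). *W.o.p., every admissible feature has a seed among the initial weights.*

**Proof.** Fix $i$ and condition on $v_i$ with $\big|\|v_i\|-\sqrt d\big|\le\log n$.

*Step 1: The probability of being a candidate.* Write a uniform unit vector as $z/\|z\|$ with $z\sim\mathcal N(0,I_d)$, and let $x=|b|/h=\Theta(\sqrt{\log n})$. W.o.p., $\|v_i\|/\|z\|=1+O(\log n/\sqrt d)$. In that case $z/\|z\|$ is a candidate whenever $\langle\bar v_i,z\rangle\in[x+1/x,\,x+2/x]$. This interval has probability $\Omega(e^{-x^2/2}/x)$, which is at least a fixed negative power of $n$. Hence the probability of being a candidate is $p_0=\Omega(e^{-x^2/2}/x)$. By (C1), $Mp_0=\Omega(\log^{3/2}n)$.

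*Step 2: A constant fraction of candidates are seeds.* Let $\nu$ be the uniform law on candidates, and put
$$f(V)=\nu\{w:V_{-i}w\in\mathcal Y\},\qquad R=\lceil\log^2n\rceil .$$
We construct random orthonormal vectors $w^1,\dots,w^R$, each with law $\nu$, independently of $V_{-i}$. Draw $\theta$ from the law of $\langle\bar v_i,w\rangle$ under $\nu$. Since $R<d$ and $R\theta^2\le1$, we can form the unit vector
$$\theta(e_1+\dots+e_R)+\sqrt{1-R\theta^2}\;e_{R+1}.$$
Choose uniformly an orthogonal map $U$ sending it to $\bar v_i$, and set $w^j=Ue_j$. Then $\langle w^j,\bar v_i\rangle=\theta$, and the law of $w^j$ is invariant under orthogonal maps fixing $\bar v_i$. So $w^j\sim\nu$.

Let $B$ count the $j\le R$ with $V_{-i}w^j\in\mathcal Y$. Given $V$, its mean is $Rf(V)$. Given $w^1,\dots,w^R$ instead, the vectors $V_{-i}w^j$ are independent standard Gaussians, so $B$ is binomial with success probability at least $1/4$. By Jensen's inequality,
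$$\mathbb E\,e^{-Rf(V)}\le\mathbb E\,e^{-B}\le\Big(1-\frac{1-e^{-1}}4\Big)^R\le e^{-R/7}.$$
Therefore $\mathbb P(f(V)\le1/8)\le e^{-R/56}=n^{-\omega(1)}$.

*Step 3: Sampling the neurons.* Given $V$ with $f(V)>1/8$, the initial weights are independently seeds with probability at least $p_0/8$. The chance that none is a seed is at most $e^{-Mp_0/8}=n^{-\omega(1)}$. A union bound over $i$ completes the proof. ∎

## Appendix D. SAE Dynamics Analysis: Proof of Theorem A.1

Assume the conclusions of Lemmas B.1 and C.2. Everything from here on is deterministic. Fix an admissible feature $v=v_i$ and an initial weight $w_0$ that is a seed for it. Put $\lambda=\langle G(w_0),w_0\rangle$.

### D.1 The First Gradient

**Lemma D.1.** *We have $0\le\lambda=\tilde O(k)$ and*
$$G(w_0)=\lambda w_0+\sigma_0\big(\bar v+\tilde O(\delta)\big),$$
*where $\sigma_0$ is both $\tilde\Omega(Q\sqrt d)$ and $\tilde O(\sqrt d)$.*

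**Proof.** Let $y=V_{-i}w_0$. Each pre-activation $\langle x_\ell,w_0\rangle=H_{\ell i}\langle v,w_0\rangle+Z_\ell(y)$ is $\tilde O(1)$, and so is its image under $\psi$. In the sum
$$\lambda=\frac1D\sum_\ell\psi(\langle x_\ell,w_0\rangle)\langle x_\ell,w_0\rangle,$$
every nonzero term is positive and has $\ell\in S\cup\mathcal D_i$. Lemma B.1(c) gives the claim about $\lambda$.

Since $w_0$ is a seed, at least $Q|\mathcal D_i|/2$ samples have both $H_{\ell i}\ge h\ge c$ and $\langle x_\ell,w_0\rangle\ge|b|$. By (2), $u_i=\tilde\Omega(Q)$. Also $u_i=\tilde O(1)$.

For $j\ne i$, split the sum defining $u_j$ according to whether $\ell\in\mathcal D_i$. Using (H1), Lemma C.1 and (C2), we get
$$\sum_{j\ne i}u_j^2=\tilde O\Big(W(y)+\sum_{j\ne i}\frac{|\mathcal D_i\cap\mathcal D_j|^2}{D^2}\Big)=\tilde O(\overline W+s\rho_2)=\tilde O(\delta^2Q^2).$$
By Lemma B.1(d), the component of $G(w_0)$ orthogonal to $w_0$ is
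$$G(w_0)-\lambda w_0=u_i\big(v-\langle v,w_0\rangle w_0\big)+\tilde O(\delta Q\sqrt d).$$
Take $\sigma_0=u_i\|v\|$ and note that $0\le\langle v,w_0\rangle\le\log n\le\delta\|v\|$. ∎

### D.2 The Gradient near the Plane

For unit vectors $z,z'$ and $\theta\ge0$, we have $|\theta-1|\le\|z-\theta z'\|$. Hence
$$\|z-z'\|\le2\|z-\theta z'\|.\tag{4}$$

**Lemma D.2.** *Let $1\le\Delta\le d^{1/2-1/(2T)}$ and $\delta\le\gamma\le(\log n)^{-2}$. Every unit vector*
$$w=\alpha(\bar v+aw_0+r),\qquad\alpha>0,\quad0\le a\le\Delta,\quad\|r\|\le\gamma,$$
*satisfies $\alpha\le2$ and*
$$G(w)=\lambda w_0+\sigma\big(\bar v+\tilde O(\gamma)\big)\qquad\text{for some }\sigma=\tilde\Omega(d/\Delta).$$

**Proof.** We have $\alpha(1-\gamma)\le\langle w,\bar v\rangle\le1\le\alpha(1+\Delta+\gamma)$. Together with (4), this gives
$$\frac1{3\Delta}\le\alpha\le2,\qquad\alpha\sqrt d\ge\tfrac13d^{1/(2T)},\qquad\|w-w_0\|\le4\alpha .\tag{5}$$
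Write $G=G_{\rm in}+G_{\rm out}$, where the two parts sum over $\ell\in\mathcal D_i$ and $\ell\notin\mathcal D_i$.

*Step 1: Samples containing the feature.* For $\ell\in\mathcal D_i$, (3) gives
$$\langle x_\ell,w\rangle=\alpha\big(H_{\ell i}\|v\|+\tilde O(\Delta)+O(\gamma\sqrt d)\big)=\big(H_{\ell i}+o(1)\big)\alpha\sqrt d .$$
Write $G_{\rm in}(w)=\sum_j\xi_jv_j$, where $\xi_j=D^{-1}\sum_{\ell\in\mathcal D_i}H_{\ell j}\psi(\langle x_\ell,w\rangle)\ge0$.

At least $c|\mathcal D_i|$ samples have $H_{\ell i}\ge c$, and by (5) their pre-activations exceed $|b|$. So (2) gives $\xi_i=\tilde\Omega(\alpha\sqrt d)$. Moreover, $\sum_j\xi_j=\tilde O(\alpha\sqrt d)$ by (H1), and $\xi_j=\tilde O(\rho_2\alpha\sqrt d)$ for $j\ne i$. By (3) and (H3),
$$\Big\|\sum_{j\ne i}\xi_jv_j\Big\|^2=\tilde O\Big(d\sum_{j\ne i}\xi_j^2+\sqrt d\,\Big(\sum_j\xi_j\Big)^2\Big)=\tilde O\big((\rho_2+d^{-1/2})\alpha^2d^2\big)=\tilde O(\gamma^2\alpha^2d^2).$$
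With $\sigma=\xi_i\|v\|=\tilde\Omega(\alpha d)$, we obtain
$$G_{\rm in}(w)=\sigma\bar v+\tilde O(\gamma\alpha d).\tag{6}$$

*Step 2: Few other samples are active.* Let $z=w-Pw$, so that $\|z\|\le\alpha\gamma\le2\gamma$. Put
$$S'=\{\ell\notin\mathcal D_i:\langle x_\ell,z\rangle>1/\tau\},\qquad A=S\cup S'.$$
If $\ell\notin A\cup\mathcal D_i$, then $\langle x_\ell,w\rangle\le\|Px_\ell\|+\langle x_\ell,z\rangle\le\tau$, and also $\langle x_\ell,w_0\rangle\le\tau$. So only samples in $A$ contribute to $G_{\rm out}(w)$ or $G_{\rm out}(w_0)$.

Applying Lemma B.1(b) to a subset of $S'$ of size $\min(|S'|,dD)$ gives
$$\min(|S'|,dD)\le\tau^2\cdot O(dD\log n)\cdot\|z\|^2=O(\gamma^2dD\log^2n).$$
The right side is $o(dD)$, so it bounds $|S'|$ itself. By Lemma B.1(c) and (C3), $|S|\le\gamma^2dD$. Thus $|A|=\tilde O(\gamma^2dD)$ and $|A|\le dD$. In particular, $\|X_A\|=\tilde O(\sqrt{dD})$.

*Step 3: Their contribution changes little.* For $\ell\in A$, (3) and (5) give
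$$\langle x_\ell,w-w_0\rangle=\langle Px_\ell,w-w_0\rangle+\langle x_\ell,z\rangle=\tilde O(\alpha)+\langle x_\ell,z\rangle .$$
Therefore
$$\|X_A(w-w_0)\|\le\tilde O\big(\alpha\sqrt{|A|}\big)+\|X_A\|\,\alpha\gamma=\tilde O(\gamma\alpha\sqrt{dD}).$$
Since $\psi$ is $\tilde O(1)$-Lipschitz,
$$G_{\rm out}(w)-G_{\rm out}(w_0)=\frac1DX_A^\top\big(\psi(X_Aw)-\psi(X_Aw_0)\big)=\tilde O(\gamma\alpha d).\tag{7}$$

Finally, $G_{\rm in}(w_0)=\tilde O(\sqrt d)$ by the triangle inequality, so Lemma D.1 gives $G_{\rm out}(w_0)=\lambda w_0+\tilde O(\sqrt d)$. By (5), $\sqrt d\le\gamma\alpha d$. Adding (6) and (7) now yields $G(w)=\lambda w_0+\sigma\bar v+\tilde O(\gamma\alpha d)$. This proves the lemma, because $\sigma=\tilde\Omega(\alpha d)$ and $\alpha\ge1/(3\Delta)$. ∎

### D.3 Recursion and Convergence

**Proof of Theorem A.1.** Let $w^{(t)}$ be the trajectory started at $w_0$. Since $|\varphi-\psi|\le\iota$, $N\le nD$ and $\|x_\ell\|=O(\sqrt d)$, the update reads
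$$w^{(t+1)}\propto\mu w^{(t)}+G(w^{(t)})+\tilde O(\sqrt d/n).$$
Because $1/n\le\delta Q$, the last term can be absorbed into the error term of either Lemma D.1 or Lemma D.2.

Put $\Delta_t=d^{(T-t)/(2T)}$ and $\gamma_t=(\log n)^{Ct}\delta$. Here $C$ is a constant exceeding the exponents hidden in the $\tilde O$ bounds below. These do not depend on $K$ or $t$, so we may take $K\ge CT+2$, which gives $\gamma_T\le(\log n)^{-2}$. We claim that for $1\le t\le T$,
$$w^{(t)}\propto\bar v+a_tw_0+r_t,\qquad0\le a_t\le\gamma_t\Delta_t,\qquad\|r_t\|\le\gamma_t .\tag{8}$$

*Initial step.* By Lemma D.1, $w^{(1)}\propto(\mu+\lambda)w_0+\sigma_0(\bar v+\tilde O(\delta))$. Thus $r_1=\tilde O(\delta)$, and (C3) gives
$$0\le a_1=\frac{\mu+\lambda}{\sigma_0}=\tilde O\Big(\frac{\mu+k}{Q\sqrt d}\Big)=\tilde O(\delta\Delta_1).$$

*Induction step.* Suppose (8) holds for some $t<T$, and write $w^{(t)}=\alpha(\bar v+a_tw_0+r_t)$. Lemma D.2 with $\Delta=\Delta_t$ and $\gamma=\gamma_t$ gives
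$$w^{(t+1)}\propto\mu\alpha(\bar v+r_t)+\sigma\big(\bar v+\tilde O(\gamma_t)\big)+(\mu\alpha a_t+\lambda)w_0 .$$
Divide by $\mu\alpha+\sigma$. The new remainder $r_{t+1}$ is a convex combination of $r_t$ and a vector of size $\tilde O(\gamma_t)$, so $\|r_{t+1}\|\le\gamma_{t+1}$. The triangle inequality gives $\alpha a_t\le1+2\alpha\le5$. Hence, by (C3),
$$0\le a_{t+1}\le\frac{5\mu+\lambda}\sigma=\tilde O\Big(\frac{(\mu+k)\Delta_t}d\Big)=\tilde O(\delta\Delta_{t+1}).$$
This proves (8).

*Final step.* Since $\Delta_T=1$, (4) and (8) give
$$\|w^{(T)}-\bar v\|\le2(a_T+\|r_T\|)\le4\gamma_T\le1/\log n .$$

It remains to check that the neurons are distinct. By Lemma D.1, the vector $G(w_0)-\lambda w_0$, whose definition does not involve $i$, has direction $\bar v_i+o(1)$. Different features are nearly orthogonal by (3). So no neuron is a seed for two features. ∎

## Appendix E. Auxiliary Lemmas

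**Lemma E.1** (Standard Gaussian estimates). *There are absolute constants $C_1,c_1>0$ such that the following hold for all $t\ge0$.*

*(i) (Mills' ratio; see [9, Section 2.1].) $\Phi(t)\le e^{-t^2/2}\le C_1(1+t)\Phi(t)$.*

*(ii) ([9, Theorem 3.1.1].) If $z\sim\mathcal N(0,I_p)$, then $\mathbb P\big(\big|\|z\|-\sqrt p\big|\ge t\big)\le2e^{-c_1t^2}$.*

*(iii) ([10, Theorem II.13].) If $\Gamma$ is a $p\times q$ matrix with independent $\mathcal N(0,1)$ entries, then $\mathbb P\big(\|\Gamma\|\ge\sqrt p+\sqrt q+t\big)\le e^{-t^2/2}$.*
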